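\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\calF}{\mathcal F}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title[A short proof of the transportation cost inequality]{A short proof of the transportation cost inequality for Lipschitz equations with bounded diffusion coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract:} {\small We give a short proof of \"Ust\"unel's transportation inequality, in the uniform norm, for stochastic differential equations with Lipschitz coefficients. The diffusion coefficient may be degenerate but must obey a bound, a hypothesis which the original statement omits and which cannot be dropped. The proof consists of one application of the Riesz theorem and one Picard iteration.}

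\section{Introduction}

\noindent
Let $W=C([0,1],\R^d)$, and write $\|x\|_t=\sup_{s\le t}|x_s|$ and $\|x\|=\|x\|_1$. The Wasserstein distance of two probabilities $P,Q$ on $W$ is given by
$$
d_W^2(P,Q)=\inf E\|X-Y\|^2,
$$
where $(X,Y)$ runs over the pairs of random paths with laws $Q$ and $P$. The relative entropy is $H(Q|P)=E_Q[\log (dQ/dP)]$ if $Q\ll P$, and $+\infty$ otherwise. Talagrand \cite{Tal} bounded the quadratic transportation cost by the entropy for Gaussian measures on $\R^d$. His inequality was carried over to the Wiener measure in \cite{FU} and to diffusions in \cite{DGW,WZ,Pal}. For the law $P$ of an equation whose diffusion coefficient $\sigma$ and path dependent drift $b$ are $K$-Lipschitz, \"Ust\"unel \cite[Theorem 1]{Ust} states that
\begin{equation}\label{printed}
d_W^2(P,Q)\le 6\,e^{15K^2}H(Q|P)\quad\text{for all }Q.
\end{equation}
This statement needs a correction. Its proof tacitly uses $\|\sigma\|_{\op}\le1$, and without a bound on $\sigma$ the inequality is false (cf.\ \cite[Remark 3.3]{BL} and the remark in Section 2). Theorem \ref{main} below gives the constant $6S^2e^{27K^2/2}$ when $\|\sigma\|_{\op}\le S$, and hence gives \eqref{printed} when $S\le\max(1,K)$.

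The proof in \cite{Ust} establishes a martingale representation theorem for elliptic $\sigma$, applies Girsanov's theorem to positive densities, and removes both restrictions by passing to the limit. Two shorter routes are known. Djellout, Guillin and Wu \cite{DGW} lift $Q$ to the space of the driving Brownian motion. There they use the representation of the density martingale, Girsanov's theorem and a localization to express the entropy as the energy of a drift (cf.\ also \cite[Lemma 2.1]{PS}, \cite[Lemma 3]{BMT}). Bayraktar and Lim \cite[Theorem 3.2]{BL}, who treat a stronger, adapted distance, apply L\'eonard's form \cite{Leo} of Girsanov's theorem to the law of the solution. They then prove a moment bound under $Q$ and recover a Brownian motion on an enlarged space by a representation theorem. Both routes end by solving the equation with the new Brownian motion and comparing the two solutions by Gronwall's lemma.

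We keep the lift and the coupling of \cite{DGW}, and obtain the coupling and its cost in two elementary steps. First, we apply L\'eonard's Hilbert space argument \cite[Section 4]{Leo} to the driving Brownian motion instead of the solution. It then involves only finite sums, it yields a Brownian motion on the same space, and its norm estimate is all that we need to know about the entropy. Second, we observe that the process with law $Q$ is almost a fixed point of the Picard map. The classical iteration, started at this process, constructs the process with law $P$ and bounds the distance between the two at the same time. Neither device is new; our contribution is to arrange them so that the rest becomes unnecessary. The proof of Theorem \ref{main} has no martingale representation, Girsanov theorem, entropy identity, stopping time or a priori moment bound, and it approximates neither $\sigma$ nor $Q$. From stochastic calculus it takes only the It\^o integral, Doob's $L^2$ inequality, L\'evy's characterization of Brownian motion and uniqueness in law for Lipschitz equations (cf.\ \cite{RY}).

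The first step is the following lemma. Its statement goes back to F\"ollmer \cite{Fol}, and the method of proof is L\'eonard's.

\begin{lemma}\label{drift}
Let $\beta$ be an $\R^d$-valued Brownian motion on $(\Omega,\calF,(\calF_t),\mu)$, and let $\nu$ be a probability with $H=H(\nu|\mu)<\infty$. There is a predictable process $u$ such that
$$
E_\nu\int_0^1|u_t|^2dt\le 2H
$$
and $B_t=\beta_t-\int_0^tu_sds$ is an $(\calF_t)$-Brownian motion under $\nu$.
\end{lemma}

\begin{proof}
For a step process $h=\sum_{i<n}h_i1_{(t_i,t_{i+1}]}$, with $h_i$ bounded and $\calF_{t_i}$-measurable, put
$$
I(h)=\sum_{i<n}(h_i,\beta_{t_{i+1}}-\beta_{t_i}),\qquad G=I(h)-\frac12\int_0^1|h_t|^2dt.
$$
Successive conditioning gives $E_\mu e^G=1$. With $L=d\nu/d\mu$, Young's inequality reads
$$
LG\le L\log L-L+e^G,
$$
and the right side has $\mu$-integral $H$. Applied to $\pm h$, this shows that $I(h)\in L^1(\nu)$. Applied to $\lambda h$, it gives $\lambda E_\nu I(h)\le H+\frac12\lambda^2\|h\|_{L^2(dt\otimes\nu)}^2$ for all $\lambda\in\R$, that is,
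$$
|E_\nu I(h)|\le\sqrt{2H}\,\|h\|_{L^2(dt\otimes\nu)}.
$$
By the Riesz theorem, the closure of the step processes in $L^2(dt\otimes\nu)$ contains an element $u$ of norm at most $\sqrt{2H}$ such that $E_\nu I(h)=E_\nu\int_0^1(h_t,u_t)dt$ for every step process $h$.

Taking $h=e_j1_A1_{(s,t]}$, with $e_j$ a basis vector and $A\in\calF_s$, we see that the continuous process $B$ is a $\nu$-martingale. Brackets are limits in probability, $\nu\ll\mu$, and $B-\beta$ has finite variation, so $\langle B^i,B^j\rangle_t=\delta_{ij}t$. L\'evy's characterization finishes the proof.
\end{proof}

\noindent
Under $\nu$ we complete the filtration with the $\nu$-null sets. As usual, $d\beta=dB+u\,dt$ may be substituted in It\^o integrals: if $\alpha$ is progressive and $\int_0^1|\alpha_s|^2ds<\infty$ $\mu$-a.s., then
\begin{equation}\label{subst}
\int_0^t\alpha_sd\beta_s=\int_0^t\alpha_sdB_s+\int_0^t\alpha_su_sds\qquad\nu\text{-a.s.}
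\end{equation}
Indeed, this is clear for step processes, and the limits in $\mu$-probability which define the integral are also limits in $\nu$-probability.

\section{Equations with Lipschitz coefficients}

\noindent
For a matrix, $|\cdot|$ is the Hilbert--Schmidt norm and $\|\cdot\|_{\op}$ is the operator norm. Let $\sigma:[0,1]\times W\to\R^{d\times d}$ and $b:[0,1]\times W\to\R^d$ be progressively measurable, with
$$
|\sigma(t,x)-\sigma(t,y)|\le K\|x-y\|_t,\qquad |b(t,x)-b(t,y)|\le K\|x-y\|_t.
$$
This includes the coefficients $\sigma(t,x_t)$ of \cite{Ust}. So that the integrals make sense, we suppose that $\int_0^1(|\sigma(t,0)|^2+|b(t,0)|)dt<\infty$. Let $X$ be the solution of
\begin{equation}\label{sde}
dX_t=\sigma(t,X)d\beta_t+b(t,X)dt,\qquad X_0=z\in\R^d,
\end{equation}
on $(\Omega,\calF,(\calF_t),\mu)$. Its law $P$ depends neither on the filtered space nor on the Brownian motion.

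\begin{theorem}\label{main}
Let $Q$ be a probability on $W$, and let $0<S<\infty$ satisfy $\int_0^1\|\sigma(t,x)\|_{\op}^2dt\le S^2$ for $Q$-almost all $x$. Then
\begin{equation}\label{T2}
d_W^2(P,Q)\le 6\,S^2e^{27K^2/2}\,H(Q|P).
\end{equation}
In particular, \eqref{T2} holds for every $Q$ if $\|\sigma\|_{\op}\le S$, and \eqref{printed} holds if $\|\sigma\|_{\op}\le\max(1,K)$.
\end{theorem}

\begin{proof}
We may assume that $H=H(Q|P)<\infty$. Put $d\nu=\frac{dQ}{dP}(X)\,d\mu$. Then $X$ has law $Q$ under $\nu$, and $H(\nu|\mu)=H$. Take $u$ and $B$ from Lemma \ref{drift} and work under $\nu$. For a continuous adapted process $Z$, set $N_t(Z)=(E_\nu\|Z\|_t^2)^{1/2}\in[0,\infty]$ and
$$
(\Gamma Z)_t=z+\int_0^t\sigma(s,Z)dB_s+\int_0^tb(s,Z)ds.
$$
By \eqref{subst} we have $X-\Gamma X=\int_0^\cdot\sigma(s,X)u_sds$, so the Cauchy--Schwarz inequality gives
$$
N_1(X-\Gamma X)\le S\sqrt{2H}.
$$
Doob's inequality for the stochastic integral and the Cauchy--Schwarz inequality for the drift give
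\begin{equation}\label{picard}
N_t(\Gamma Z-\Gamma Z')\le(2K+K)\Big(\int_0^tN_s(Z-Z')^2ds\Big)^{1/2}.
\end{equation}
By induction, $N_t(\Gamma^nX-\Gamma^{n+1}X)\le S\sqrt{2H}\,(3K)^n\sqrt{t^n/n!}$. These bounds are summable, so there is a continuous adapted process $Y$ with $N_1(\Gamma^nX-Y)\to0$, and $\Gamma Y=Y$ by \eqref{picard}. Thus $Y$ solves \eqref{sde} with $B$ in place of $\beta$, and has law $P$. Therefore
\begin{equation}\label{series}
d_W(P,Q)\le N_1(X-Y)\le S\sqrt{2H}\,\sum_{n\ge0}\frac{(3K)^n}{\sqrt{n!}}.
\end{equation}
By the Cauchy--Schwarz inequality, the square of the last sum is at most
$$
\sum_{n\ge0}\Big(\frac23\Big)^n\;\sum_{n\ge0}\frac{(27K^2/2)^n}{n!}=3e^{27K^2/2}.
$$
This proves \eqref{T2}. The last assertion follows from $\max(1,K^2)\le e^{3K^2/2}$.
\end{proof}

\begin{remark}
Three examples show that our reading of the hypotheses of \cite{Ust} is forced. In each of them $b=0$, and $Q$ is the law of the solution after $rt$ is added to the first coordinate of $\beta_t$. The Cameron--Martin formula gives $H(Q|P)\le r^2/2$, while $d_W(P,Q)\ge|E_Qf-E_Pf|$ for every $1$-Lipschitz function $f$ on $W$.

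(a) Let $d=1$, $\sigma\equiv S$, $K=0$, $r=1$ and $f(x)=x_1$. Then $d_W^2(P,Q)\ge S^2$. So \eqref{printed} fails for $S>\sqrt3$, the factor $S^2$ is needed, and \eqref{series} is sharp at $K=0$.

(b) Let $d=1$, $\sigma(t,x)=x_t$, $z=1$ and $f(x)=x_1$. Then $d_W(P,Q)\ge e^r-1$ for all $r>0$. So this unbounded Lipschitz coefficient admits no constant at all; geometric Brownian motion is used for the same purpose in \cite{BL}.

(c) Let $z=0$, $r=1$ and $\sigma(t,x)=\mathrm{diag}(1,g(x^1_t),\dots,g(x^1_t))$, where $g(v)=\min(v^+,1)$. In the operator norm, $\sigma$ is bounded by $1$ and $1$-Lipschitz. Given $x^1$, the vector $(x_1^2,\dots,x_1^d)$ is, under both laws, a standard Gaussian vector multiplied by $(\int_0^1g(x^1_t)^2dt)^{1/2}$. The mean of this factor is strictly larger under $Q$. Taking for $f$ the length of the vector, we find that $d_W(P,Q)\to\infty$ as $d\to\infty$. So the Lipschitz constant of $\sigma$ cannot be measured in the operator norm.
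\end{remark}

\noindent
The infinite dimensional case \cite[Corollary 1]{Ust} requires no approximation of the equation.

\begin{corollary}
Theorem \ref{main} remains true, with the same hypotheses on $\sigma$, $b$ and $S$, when $\R^d$ is replaced by a separable Hilbert space $M$, $\beta$ is a cylindrical Brownian motion on $M$, and $\sigma$ takes its values in the Hilbert--Schmidt operators on $M$.
\end{corollary}

\begin{proof}
Fix an orthonormal basis $(e_j)$ of $M$. In Lemma \ref{drift}, use step processes with finitely many nonzero coordinates. The Riesz theorem gives an $M$-valued $u$ with the same bound, and L\'evy's characterization, applied to $(B^1,\dots,B^n)$ for each $n$, shows that $B$ is a cylindrical Brownian motion. Formula \eqref{subst}, Doob's inequality and uniqueness in law hold unchanged in this setting (cf.\ \cite{DZ}), and so does the proof of Theorem \ref{main}.
\end{proof}

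\section{The inequality for monotone drifts}

\noindent
Lemma \ref{drift} also removes the Yosida approximation and the weak limit from the treatment of singular drifts in \cite{Ust}. Let $\sigma(t,\cdot)$ and $m(t,\cdot)$ be $K$-Lipschitz on $\R^d$ and measurable in $t$, and consider
\begin{equation}\label{msde}
dX_t=\sigma(t,X_t)d\beta_t+m(t,X_t)dt-dV_t,\qquad X_0=z,
\end{equation}
where $V$ is continuous, adapted and of finite variation. We allow two cases:
\begin{itemize}
\item[(i)] $dV_t=-b(t,X)dt$, where $b$ is progressive and $(b(t,x)-b(t,y),x_t-y_t)\le0$;
\item[(ii)] $dV_t\in A(X_t)dt$ in the sense of \cite{Cep}, where $A$ is maximal monotone, its domain $D(A)$ has nonempty interior, and $z\in\overline{D(A)}$.
\end{itemize}
Each is a condition on the paths of $(X,V)$, and any two pairs of paths which satisfy it obey
\begin{equation}\label{mono}
(X_t-X'_t,\,dV_t-dV'_t)\ge0
\end{equation}
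(cf.\ \cite{Cep} for (ii)). We call \eqref{msde} well posed if it has a solution for every Brownian motion on every filtered space, always with the same law $P$. C\'epa's theorem \cite{Cep} gives a unique strong solution, hence well-posedness, in case (ii) when $\sigma$ and $m$ do not depend on $t$.

The next bound is that of \cite[Proposition 2 and Theorem 2]{Ust} with a factor $S^2$ added, and the computation with Davis' inequality comes from there. Example (b) shows that the boundedness of $\sigma$ cannot be omitted here either. We do not consider the variant \cite[Proposition 1]{Ust}, which has a term in $\sqrt{H(Q|P)}$.

\begin{proposition}\label{monotone}
Suppose that \eqref{msde} is well posed and that $\|\sigma\|_{\op}\le S$, with $0<S<\infty$. Let $c$ be the constant in Davis' inequality $E\|R\|\le cE\langle R\rangle_1^{1/2}$ for continuous local martingales $R$ starting at $0$. If $a>0$ and $\delta=1-acK>0$, then for every probability $Q$ on $W$,
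\begin{equation}\label{T2m}
d_W^2(P,Q)\le\frac{2S^2}{\delta^2}\exp\Big[\frac1\delta\Big(\frac{cK}a+\delta+2K+K^2\Big)\Big]H(Q|P).
\end{equation}
\end{proposition}

\begin{proof}
Assume that $H=H(Q|P)<\infty$, and define $\nu$, $u$ and $B$ as in the proof of Theorem \ref{main}. Under $\nu$, let $Y$ solve \eqref{msde} with $B$ in place of $\beta$. Then $X$ has law $Q$ and $Y$ has law $P$. For $\Delta=X-Y$, It\^o's formula, \eqref{subst} and \eqref{mono} give
$$
|\Delta_t|^2\le2R_t+(\delta+2K+K^2)\int_0^t|\Delta_s|^2ds+\frac{S^2}\delta\int_0^1|u_s|^2ds,
$$
where $R_t=\int_0^t(\Delta_s,(\sigma(s,X_s)-\sigma(s,Y_s))dB_s)$. Let $\tau=1\wedge\inf\{t:|\Delta_t|\ge n\}$ and $\varphi(t)=E_\nu\|\Delta\|_{t\wedge\tau}^2\le n^2$. Since $\langle R\rangle_t\le K^2\|\Delta\|_t^2\int_0^t|\Delta_s|^2ds$, Davis' inequality yields
$$
2E_\nu\|R\|_{t\wedge\tau}\le acK\varphi(t)+\frac{cK}a\int_0^t\varphi(s)ds.
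$$
Consequently
$$
\delta\varphi(t)\le\frac{2S^2H}\delta+\Big(\frac{cK}a+\delta+2K+K^2\Big)\int_0^t\varphi(s)ds.
$$
Apply Gronwall's lemma and let $n\to\infty$.
\end{proof}

\noindent
This covers the particle system of \cite[Theorem 3]{Ust} when its diffusion coefficient is bounded.

\begin{theorem}
Let $\gamma>0$, and let $\sigma,m:\R\to\R$ be $K$-Lipschitz with $|\sigma|\le S$, where $0<S<\infty$. Let $P$ be the law of the ordered solution of
$$
dX^i_t=\sigma(X^i_t)d\beta^i_t+m(X^i_t)dt+\gamma\sum_{j\ne i}\frac{dt}{X^i_t-X^j_t},\qquad i=1,\dots,d,
$$
started at $z^1<\dots<z^d$. Then $P$ satisfies \eqref{T2m}, whose constant depends neither on $d$ nor on $\gamma$.
\end{theorem}

\begin{proof}
By \cite{CL}, this solution is that of \eqref{msde} in case (ii), where $A$ is the subdifferential of the convex function equal to $-\gamma\sum_{i<j}\log(x^j-x^i)$ on $\{x^1<\dots<x^d\}$ and to $+\infty$ elsewhere. The matrix $\mathrm{diag}(\sigma(x^i))$ has operator norm at most $S$ and is $K$-Lipschitz in the Hilbert--Schmidt norm, and the vector $(m(x^i))_{i\le d}$ is $K$-Lipschitz. So Proposition \ref{monotone} applies.
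\end{proof}

\end{document}
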